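# Population-Free Regret and the Price of Locked-Up Slots in Dense Small-Cell Caching

Claude

*Autonomous unpublished manuscript*

**Abstract—** When one macro cell refreshes $K\ge2$ small-cell caches in turn, each cache is locked for $K$ slots at a time. For a cell with $U$ independent users and room for $c$ files, Hu, Tanha, Sajjadi and Pan bounded the regret by a term proportional to $U^2\ln T$ plus a term of order $cKW$, where $cW$ is the sum of the gaps between optimal and other files. We improve both terms. In finite time, our bound has no factor that grows with $U$. Asymptotically, provided that fewer than $c$ files are requested with certainty by all users, we obtain the optimal coefficient of $\ln T$ and the lock-up term $KW$, with a remainder that does not depend on $K$. We give this coefficient in closed form up to universal constants. For $K=T^{o(1)}$, on every such instance with a strictly suboptimal file, our regret is within a factor $2+o(1)$ of that of any consistent algorithm averaged over file labels. The main tool is a Student-type inequality for Poisson binomial distributions.

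**Index Terms—** Content caching, multi-armed bandits, lock-up periods, Poisson binomial distribution.

## I. INTRODUCTION

Storing popular files at small-cell base stations relieves the backhaul, but popularity must be learned from the requests for files that are already cached. In a dense network, the cells also compete for the resources needed to update their caches. Hu et al. [1] modeled this as a combinatorial bandit with locked-up slots and proved a logarithmic regret bound for their algorithm LA-UCB. That bound is quadratic in the user population, and it charges several lock-up periods to every pair of an optimal and a suboptimal file.

Sharper results exist without lock-up. The lower bound of Lai and Robbins [2] was extended to multiple plays in [3], and it is attained for Bernoulli rewards in [4]–[6]. The closest work, by Luedtke et al. [7], attains the optimal coefficient of $\ln T$ for one-parameter exponential families and for bounded, finitely supported rewards. However, the request counts of diverse users do not form a one-parameter family, and treating them as merely bounded leaves a coefficient linear in the population (Section IV). Empirical Bernstein bounds [8] also pay for the range. For a single play, optimal policies are known for general reward classes [9], [10], with a coefficient given implicitly by a Kullback–Leibler (KL) projection.

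Lock-up periods [11], delays [12] and imposed batches [13] have been studied for a single play. There, an additive cost of one period times the sum of the gaps is standard. With multiple plays, a wrong file may displace any of $c$ optimal files, and those results do not say which gap must be paid.

Our contributions are as follows.

1. We propose an index algorithm, LP-UCB, with an explicit finite-time bound that does not grow with the population.
2. We show that it attains the optimal coefficient of $\ln T$ together with a lock-up term more than $4c$ times smaller than that of [1], uniformly in the number of cells.
3. We prove a lower bound, averaged over file labels, that matches within a factor of two when $K=T^{o(1)}$.
4. We determine the KL projection onto Poisson binomial distributions up to universal constants. It depends only on the population, the mean, the variance and the gap. This gives a fast version of LP-UCB that is asymptotically optimal up to a universal factor.

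The asymptotic statements assume that fewer than $c$ files are requested with certainty by all users. The form of the optimal coefficient is the one expected from [7], [9]. To our knowledge, its evaluation, the population-free bound and the characterization of the lock-up cost are new.

Section II gives the model. Section III presents the algorithm and the theorems. Section IV evaluates the bounds on examples, and Section V concludes. Proofs are in the Appendix.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

We use the model of [1]. The macro cell serves $K\ge2$ cells in round robin. We fix one cell and drop its index. It has $U$ users, $F$ files and a cache of size $c$, with $1\le c<F$.

In each slot, user $u$ requests file $f$ with an unknown probability $p_{f,u}$, independently across users, files and slots. The number of requests for $f$ has a law $\nu_f$ in the class $\mathcal P$ of Poisson binomial laws, that is, laws of sums of $U$ independent Bernoulli variables. Its mean is $\theta_f$ and its variance is $\sigma_f^2$. Only the request counts of cached files are observed.

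The cache is refreshed at times $t=0,K,2K,\dots$, where $t$ counts elapsed slots. It is then fixed for a *block* of $K$ slots. The clock starts at the cell's first refresh, since no algorithm can affect earlier slots.

For the analysis, number the files so that $\theta_1\ge\dots\ge\theta_F$. Ties are allowed. Put $\Delta_{i,j}=\theta_j-\theta_i$ and $\Delta_i=\Delta_{i,c}$. A slot with cache $\mathbb S$ loses

$$\sum_{j\le c}\theta_j-\sum_{f\in\mathbb S}\theta_f=\sum_{j\le c,\ j\notin\mathbb S}(\theta_j-\theta_c)+\sum_{i>c,\ i\in\mathbb S}\Delta_i. \tag{1}$$

The regret $\mathcal R^T$ is the expected total loss in $T$ slots. Define

$$A^+=\sum_{j\le c}(\theta_j-\theta_c),\qquad A^-=\sum_{i>c}\Delta_i,\qquad W=\frac1c\sum_{i>c}\sum_{j\le c}\Delta_{i,j}=A^-+\Big(\frac Fc-1\Big)A^+ .$$

Let $\overline W=A^-+(\lceil F/c\rceil-1)A^+$. Then $\overline W=W$ if $c$ divides $F$, and $\overline W\le2W$ if $F\ge2c$.

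For $\theta_c>\theta_{c+1}$, Theorem 1 of [1] reads

$$\mathcal R^T\le\frac{\pi^2+3}{3}\,cKW+8U^2\ln T\sum_{i>c}\Big(\frac2{\Delta_{i,c}}-\frac1{\Delta_{i,1}}\Big). \tag{2}$$

## III. POPULATION-FREE CACHING ALGORITHM

We first describe LP-UCB, an upper confidence bound algorithm for locked-up slots and Poisson binomial rewards. We then state its guarantees and discuss the resources it uses.

Let $\nu$ be any law on $\{0,\dots,U\}$, with mean $\theta$ and variance $\sigma^2$. For $\theta<\mu\le U$, put $\Delta=\mu-\theta$ and

$$B(\nu,\mu)=U\,\mathrm{kl}\Big(\frac\theta U,\frac\mu U\Big),\qquad V(\nu,\mu)=\ln\Big(1+\frac{\Delta^2}{\sigma^2+\Delta}\Big),\qquad D=\max\Big\{B,\frac V{240}\Big\},$$

where $\mathrm{kl}$ is the Bernoulli KL divergence. All three are zero for $\mu\le\theta$. Following [9], define for $\mu\in[0,U]$

$$J(\nu,\mu)=\min\{\mathrm{KL}(\nu,\nu'):\ \nu'\in\mathcal P\text{ has mean at least }\mu\}.$$

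A file is *new* if it has never been cached, and *old* otherwise. A new file has index $+\infty$. Let $L(t,n)=\ln(10\,c\,n^2\,t\ln^2t)$. At time $t$, an old file with $n$ observations and empirical law $\hat\nu$ has index

$$I=\sup\big\{\mu\in[0,U]:\ nD(\hat\nu,\mu)\le L(t,n),\ \ nJ(\hat\nu,\mu)\le L(t,n)+U\ln(n+1)\big\}, \tag{3}$$

with $\sup\emptyset=0$. This is the *exact mode*. The *fast mode* omits the constraint on $J$.

**Algorithm 1: LP-UCB**

1. For each cell, draw a uniformly random order of its files, used to break ties.
2. In each slot, select the next cell in round robin.
3. Compute the indices of its files, and cache the $c$ files with the largest indices.
4. Record the request counts of the cached files in all cells, and return to step 2.

To state the bounds, put $L_T=L(T,T)=O(\ln(cT))$ and

$$Q(\nu,\mu)=\frac{\Delta^2}2\Big(\frac1\mu+\frac1{U-\theta}\Big),\qquad G=\max\Big\{Q,\frac V{480}\Big\}.$$

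Let $w_{i,j}=\theta_j-\theta_{j+1}$ for $j<c$, and $w_{i,c}=\Delta_i$. For a divergence $H$, let

$$\Phi_H(x)=\sum_{i:\Delta_i>0}\Delta_iK\Big\lfloor\frac{x}{K\,H(\nu_i,\theta_c)}\Big\rfloor\ \le\ x\sum_{i:\Delta_i>0}\frac{\Delta_i}{H(\nu_i,\theta_c)}.$$

**Theorem 1.** *(a) In either mode, for every instance and all $K,T\ge2$,*

$$\mathcal R^T\le(K+1)\overline W+5L_T\sum_{i>c}\ \sum_{j\le c:\,w_{i,j}>0}\frac{w_{i,j}}{G(\nu_i,\theta_j)}.$$

*(b) Suppose $\theta_c<U$, and let $\varepsilon>0$. In exact mode, for all $K,T\ge2$,*

$$\mathcal R^T\le KW+\Phi_J\big((1+\varepsilon)\ln T\big)+o(\ln T).$$

*The remainder depends on the instance and on $\varepsilon$, but not on $K$. In fast mode, the same holds with $\Phi_D$ in place of $\Phi_J$.*

Suppose $\theta_c>\theta_{c+1}$. We have $G(\nu_i,\theta_j)\ge\Delta_{i,j}^2/(2\theta_1)$, and $w_{i,j}/\Delta_{i,j}^2\le1/\Delta_{i,j+1}-1/\Delta_{i,j}$ for $j<c$. Part (a) therefore gives

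$$\mathcal R^T\le(K+1)\overline W+10\,\theta_1L_T\sum_{i>c}\Big(\frac2{\Delta_{i,c}}-\frac1{\Delta_{i,1}}\Big).$$

Compared with (2), $U^2\ln T$ is replaced by $O(\theta_1\ln(cT))$. Here $\theta_1\le U$ is the mean demand for the most popular file.

For the lower bound, let $K=K_T$ depend on $T$. Call an algorithm *consistent* if $\mathcal R^T=o(T^a)$ for every $a>0$ and every instance with the given $U,F,c$. It may know $T$ and $K$. By Theorem 1(a), LP-UCB is consistent when $K=T^{o(1)}$. Write $\overline{\mathcal R}^T$ for the regret averaged over the $F!$ relabelings of an instance. This equals $\mathcal R^T$ for algorithms that treat labels symmetrically.

**Theorem 2.** *Suppose $\theta_c<U$, $K=T^{o(1)}$ and $0<\varepsilon<1$. Every consistent algorithm satisfies*

$$\overline{\mathcal R}^T\ge(1-o(1))\Big[\Phi_J\big((1-\varepsilon)\ln T\big)+KA^-\Big]+\frac K2\Big(\frac Fc-1\Big)A^+ .$$

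*Without the last term, the bound also holds for $\mathcal R^T$.*

The projection $J$ is a minimum over $U$ parameters. The next theorem evaluates it up to constants.

**Theorem 3.** *For every $U$, every $\nu\in\mathcal P$ with mean $\theta$, and every $\mu\in(\theta,U)$,*

$$\max\{B,V/240\}\le J\le8(B+V).$$

The term $V$ resembles the projection $\frac12\ln(1+\Delta^2/\sigma^2)$ for Gaussian rewards of unknown variance [9], [14].

**Corollary 1.** *Suppose $\theta_F<\theta_c<U$ and $K=T^{o(1)}$, and let $T\to\infty$.*

1. *If $K=o(\ln T)$, the exact mode has $\mathcal R^T/\ln T\to\sum_{i:\Delta_i>0}\Delta_i/J(\nu_i,\theta_c)$. No consistent algorithm has a smaller coefficient.*
2. *The regret of the exact mode is at most $2+o(1)$ times $\overline{\mathcal R}^T$ of any consistent algorithm. The factor is $1+o(1)$ if $\theta_1=\theta_c$ and $K/\ln T\to\infty$.*
3. *Up to universal constant factors, the best $\overline{\mathcal R}^T$ achievable by consistent algorithms is*

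$$KW+\sum_{i:\Delta_i>0}\frac{\Delta_i\ln T}{U\,\mathrm{kl}(\theta_i/U,\theta_c/U)+\ln\big(1+\Delta_i^2/(\sigma_i^2+\Delta_i)\big)},$$

*and the fast mode attains it.*

Both modes refresh one cache per slot, as LA-UCB does. The fast mode stores three numbers per file: the number of observations, their sum and their sum of squares. Its index needs one quadratic equation and one scalar bisection. The exact mode stores a histogram and optimizes over $U$ parameters, and we do not claim that it runs in polynomial time.

## IV. NUMERICAL RESULTS

The numbers below are evaluations of formulas, not simulations.

We first compare the contribution of one file with $\Delta_i=1$ to the coefficient of $\ln T$. In (2), it is at least $8U^2$. For the bounded-reward algorithm of [7], it is at least $U-\theta_c$. Indeed, mixing $\nu_i$ with an atom at $U$ reaches mean $\theta_c$ at a KL cost of at most $\ln\frac{U-\theta_i}{U-\theta_c}\le\frac{\Delta_i}{U-\theta_c}$. We also list $\Delta_i/B$, the coefficient associated with a binomial index.

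In the *rare* example, all users have $p_{i,u}=1/U$. Here $J=B$, by Theorem 3 and the choice of a binomial alternative. In the *polarized* example, half of the users always request the file and the others never do. By fact (P1) in the Appendix, every alternative gives mass at most $1/2$ to the count $U/2$, so $J\ge\ln2$. The populations are two of those used in [1].

| Example | $U$ | Bound (2) | Bounded rewards [7] | Binomial | Exact LP-UCB |
|---|---|---|---|---|---|
| Rare | 20 | ≥ 3,200 | ≥ 18 | 2.99 | 2.99 |
| Rare | 120 | ≥ 115,200 | ≥ 118 | 3.21 | 3.21 |
| Polarized | 20 | ≥ 3,200 | ≥ 9 | 9.95 | ≤ 1.45 |
| Polarized | 120 | ≥ 115,200 | ≥ 59 | 60.0 | ≤ 1.45 |

In the polarized example, the gain over both KL baselines is at least linear in $U$.

For the coefficient of $K$, take the Zipf profile $\theta_f=1/f$ with $F=4000$ and $c=1000$. Bound (2) gives about $90{,}000$. Charging each suboptimal file one block at its largest gap would give about $3{,}000$. Theorem 1 gives $W\approx21.1$, and the lower bound of Theorem 2 is about $11.3$.

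## V. CONCLUSIONS

For $\theta_F<\theta_c<U$ and $K=T^{o(1)}$, we determined the asymptotic label-averaged regret of round-robin caching within a factor of two, and exactly when $K=o(\ln T)$. The cost of learning stays bounded as the population grows with the mean demands fixed. The cost of lock-up is of the order of one pass through the catalog. The remaining factor of two, and an efficient algorithm with the exact coefficient, are open.

## APPENDIX

### A. Properties of Poisson Binomial Laws

Let $X\sim\nu\in\mathcal P$ have parameters $p_u$, mean $\theta$ and variance $\sigma^2$. We use four standard facts.

**(P1)** By Darroch's theorem [15], $\nu(x)$ is nondecreasing on the integers $x\le\lfloor\theta\rfloor$ and nonincreasing on the integers $x\ge\lceil\theta\rceil$. Hence $\nu(x)\le1/(\lfloor\theta\rfloor-x+1)\le1/(\theta-x)$ for $x<\theta$, and an integer mean is a mode.

**(P2)** $(1+12\sigma^2)^{-1/2}\le\max_x\nu(x)\le1/\max\{1,\sigma\}$. For the first bound, add an independent uniform variable on $[0,1]$, and recall that a density bounded by $m$ has variance at least $1/(12m^2)$. The second follows by Fourier inversion from $|\mathbb Ee^{\mathrm isX}|\le e^{-2\sigma^2s^2/\pi^2}$ for $|s|\le\pi$.

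**(P3)** $\sigma^2\le\theta(U-\theta)/U$ by concavity. Also $\mathbb E(X-\theta)^4\le3\sigma^4+\sigma^2$, because the fourth cumulant is $\sum_up_u(1-p_u)(1-6p_u(1-p_u))$.

**(P4)** $B(\nu,\mu)=\int_\theta^\mu(x-\theta)\big(\frac1x+\frac1{U-x}\big)dx\ge Q(\nu,\mu)$ for $\mu>\theta$. This holds for any law on $\{0,\dots,U\}$.

Let $\hat\nu_n$ be the empirical law of $n$ independent samples $X_s$ from $\nu$, with mean $\hat\theta$ and variance $\hat\sigma^2$. Put

$$Y_s=\theta-X_s,\qquad d=\theta-\hat\theta,\qquad M=\frac1n\sum_sY_s^2=\hat\sigma^2+d^2.$$

**Lemma 1 (Student-type inequality).** *For $n\ge2$ and $z>0$,*

$$\Pr\big(d>0,\ d^2\ge z(\hat\sigma^2+d)\big)\le2(1+z)^{-n/240}.$$

*Moreover, $\Pr(nD(\hat\nu_n,\theta)>x)\le3e^{-x}$ for $x>0$.*

*Proof.* Call the event $E$. It has probability zero if $\sigma=0$, so assume $\sigma>0$. Put $\rho=z/(1+z)$. On $E$ we have $d\ge z$, $\hat\sigma\le d/\sqrt z$ and $d^2\ge\rho(M+d)$.

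*Case $z\le10^4$.* Let $\eta=\rho/24$. Apply Bernstein's inequality to the $nU$ underlying Bernoulli variables. Outside an event of probability $e^{-n\eta}$, $d>0$ implies $d^2\le2\eta(\sigma^2+d/3)$.

Independent nonnegative variables $Z_s$ satisfy $\Pr(\sum_s(\mathbb EZ_s-Z_s)\ge x)\le\exp(-x^2/(2\sum_s\mathbb EZ_s^2))$ [16]. Apply this to $Y_s^2$, using (P3) and $\eta\le1/24$. Outside another event of probability $e^{-n\eta}$,

$$M\ge\sigma^2-\sqrt{6\eta}\,\sigma^2-\sqrt{2\eta}\,\sigma\ge\sigma^2/4-2\eta.$$

On $E$ we have $d\ge24\eta$, so these two bounds would give

$$d^2\le8\eta M+16\eta^2+2\eta d/3\le8\eta(M+d)<\rho(M+d),$$

a contradiction. Thus $\Pr(E)\le2e^{-n\rho/24}$. The ratio $\rho/\ln(1+z)$ decreases in $z$ and exceeds $1/10$ at $z=10^4$, which settles this case.

*Case $z>10^4$.* Apply Chebyshev's inequality to $\hat\nu_n$. On $E$, at least $k=\lceil3n/4\rceil$ samples satisfy $|Y_s-d|\le2d/\sqrt z$. Choose $k$ of them, and let $y$ be the smallest of their values $Y_s$. Then $y\ge d/2\ge z/2$, and the other $k-1$ values lie in $[y,\,y+8y/\sqrt z]$.

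For a fixed $y\ge z/2$, this interval contains at most $1+8y/\sqrt z$ atoms of $Y$. By (P1), each has mass at most $1/y$. The interval therefore has probability at most $9/\sqrt z$.

There are $k\binom nk\le n2^{n-1}\le3^n$ choices of the $k$ samples and of the smallest one. Also $k-1\ge n/2$ for $n\ge2$. For each choice, condition on the value of the designated sample. A union bound gives

$$\Pr(E)\le3^n(9/\sqrt z)^{n/2}=(9z^{-1/4})^n\le(1+z)^{-n/240}.$$

The last step holds at $z=10^4$, and $z^{-1/4}(1+z)^{1/240}$ is decreasing.

For the second claim, the first gives $\Pr(nV(\hat\nu_n,\theta)/240>x)\le2e^{-x}$. Theorem 1 of Hoeffding [17] gives $\Pr(\hat\theta\le y)\le e^{-nU\mathrm{kl}(y/U,\theta/U)}$ for $y<\theta$. Hence $\Pr(nB(\hat\nu_n,\theta)>x)\le e^{-x}$. ∎

**Lemma 2.** *Let $\theta<\mu\le U$ and $G=G(\nu,\mu)$. Then $\Pr(D(\hat\nu_n,\mu)<G/4)\le2/(nG)$.*

*Proof.* Let $z=\Delta^2/(\sigma^2+\Delta)$. By Chebyshev's inequality and (P3),

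$$\Pr(\hat\theta>\theta+\Delta/2)\le\frac{4\sigma^2}{n\Delta^2}\le\min\Big\{\frac2{nQ},\frac4{nz}\Big\}.$$

Outside this event, (P4) gives $B(\hat\nu_n,\mu)\ge Q/4$. This settles the case $G=Q$.

Otherwise $G=V/480$. Put $\omega=\sqrt{1+z}$. By Chebyshev's inequality, (P3) and $z\le\Delta$,

$$\Pr\big(M>\sigma^2+\omega(\sigma^2+\Delta)\big)\le\frac{2\sigma^4+\sigma^2}{n\omega^2(\sigma^2+\Delta)^2}\le\frac{2+1/z}{n(1+z)}\le\frac2{nz}.$$

Outside both events, $\hat\sigma^2\le M$ and concavity of the logarithm give

$$V(\hat\nu_n,\mu)\ge\ln\Big(1+\frac z{4(1+\omega)}\Big)=\ln\Big(1+\frac{\omega-1}4\Big)\ge\frac{\ln\omega}4=\frac V8.$$

So $D(\hat\nu_n,\mu)\ge G/4$, except with probability at most $6/(nz)\le2/(nG)$. ∎

**Lemma 3.** *The functions $D$ and $J$ are finite and jointly continuous in $(\nu,\mu)$, over all laws $\nu$ on $\{0,\dots,U\}$ and $0<\mu<U$. They are positive and strictly increasing in $\mu\in(\theta,U)$.*

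*Proof.* For $D$, this follows from the formulas. For $J$, compactness of $[0,1]^U$ and lower semicontinuity of KL show that the minimum is attained and is lower semicontinuous for $\mu\in[0,U]$. It is positive for $\mu>\theta$, and a binomial alternative shows that it is finite for $0<\mu<U$.

Now move all parameters of a minimizer slightly toward a common value in $(\mu/U,1)$. The resulting law has full support, mean above $\mu$, and divergence arbitrarily close to $J(\nu,\mu)$. It remains feasible near $(\nu,\mu)$, which proves upper semicontinuity.

Let $\theta<\mu<\mu'<U$, and let $\nu'$ attain $J(\nu,\mu')$. The tilted laws $\nu'_\lambda(x)\propto e^{\lambda x}\nu'(x)$ belong to $\mathcal P$. As $\lambda\to-\infty$, their mean decreases to the least point of the support of $\nu'$, which is at most $\theta$. So the mean equals $\mu$ at some $\lambda_0<0$. The derivative of $\mathrm{KL}(\nu,\nu'_\lambda)$ is the mean of $\nu'_\lambda$ minus $\theta$, which is positive on $[\lambda_0,0]$. Hence $J(\nu,\mu)<J(\nu,\mu')$. ∎

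### B. Proof of Theorem 1

Give each file $f$ an infinite i.i.d. sequence of counts, revealed in order while it is cached. Let $\hat\nu_{f,n}$ be the empirical law of the first $n$. These sequences do not depend on $K$.

Both $D$ and $J$ are nondecreasing and lower semicontinuous in $\mu$. So for $\mu>0$, an old file has $I\ge\mu$ exactly when the constraints used in (3) hold at $\mu$.

Call $f$ *underrated* at time $t$ if, for some $n\ge2$, the index computed from $\hat\nu_{f,n}$ at time $t$ is below $\theta_f$. The method of types [18] gives

$$\Pr\big(n\mathrm{KL}(\hat\nu_{f,n},\nu_f)>x\big)\le(n+1)^Ue^{-x},$$

and $J(\hat\nu_{f,n},\theta_f)\le\mathrm{KL}(\hat\nu_{f,n},\nu_f)$. Together with Lemma 1, this shows that $f$ is underrated at $t$ with probability at most $\sum_{n\ge2}4e^{-L(t,n)}\le0.26/(ct\ln^2t)$. Therefore

$$K\sum_{b\ge1}\Pr(f\text{ is underrated at }bK)\le\frac{0.26}c\sum_{b\ge1}\frac1{b\ln^2(2b)}\le\frac1c. \tag{4}$$

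Let $N_f(\mu,t)$ be $K$ times the number of refreshes up to time $t$ at which $f$ is old, is selected, and has $I_f\ge\mu$. At these refreshes, the sample sizes of $f$ are distinct positive multiples of $K$.

Call the first $\lceil F/c\rceil$ blocks the *sweep*. Every file is cached during the sweep.

**Part (a).** As in the exchange argument of [19], pair each cached file $i>c$ with a distinct uncached file $j\le c$. The pair loses $\Delta_{i,j}$ per slot. There are three kinds of pairs.

*The file $i$ is new.* This happens once for each $i$, and only during the sweep. Each $j$ is absent from at most $\lceil F/c\rceil-1$ blocks of the sweep. Since $\Delta_{i,j}=\Delta_i+(\theta_j-\theta_c)$, these pairs cost at most $K\overline W$.

*The file $i$ is old and $j$ is underrated.* By (4), the expected cost is at most $\frac1c\sum_{j\le c}\Delta_{F,j}\le\overline W$.

*The file $i$ is old and $j$ is not underrated.* Then $I_i\ge I_j\ge\theta_j$, so

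$$\Delta_{i,j}=\sum_{l=j}^cw_{i,l}\le\sum_{l\le c}w_{i,l}\mathbf 1\{I_i\ge\theta_l\}.$$

These pairs cost at most $\sum_{i,l}w_{i,l}\,\mathbb EN_i(\theta_l,T)$. If $w_{i,l}>0$, then $\theta_l>\theta_i$. Writing $G=G(\nu_i,\theta_l)$, we have

$$\mathbb EN_i(\theta_l,T)\le K\sum_{1\le m\le T/K}\Pr\big(mK\,D(\hat\nu_{i,mK},\theta_l)\le L_T\big)\le\frac{4L_T}G+\frac{2(1+\ln T)}G.$$

Here we bounded the probability by one when $mK\le4L_T/G$, and by Lemma 2 otherwise. Since $2+2\ln T\le L_T$ for $T\ge2$, part (a) follows.

**Part (b).** Let $H=\max\{D,J\}$ in exact mode and $H=D$ in fast mode. Write $H_f(\mu)=H(\nu_f,\mu)$. It suffices to prove the bound with $\Phi_H$ and for small $\varepsilon$. No constant below depends on $K$ or $T$.

*Step 1: sample sizes.* Let $\mathbb L=\{f:\theta_f\le\theta_c\}$, and call the other files *top* files. There are fewer than $c$ top files, so every cache contains a member of $\mathbb L$. Fix $\theta_c<\mu_1<\mu_2<U$, with $\mu_2$ below the mean of every top file. By Lemma 3, we may take $\varepsilon<1$ so small that

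$$\frac{1+\varepsilon}{H_f(\mu_2)}\le\frac{1-\varepsilon}{H_f(\mu_1)}\qquad\text{for all }f\in\mathbb L. \tag{5}$$

Consider the finitely many pairs $(f,\mu)$ with $f\in\mathbb L$, $\mu\in\{\theta_c,\mu_1,\mu_2\}$ and $\mu>\theta_f$. For a constant $n_0$ fixed below, let $\tau\ge n_0$ be the least integer such that all these pairs satisfy

$$|H(\hat\nu_{f,n},\mu)-H_f(\mu)|\le\tfrac\varepsilon2H_f(\mu)\qquad\text{for all }n\ge\tau.$$

By continuity and Hoeffding's inequality for the empirical frequencies, a violation at $n$ has exponentially small probability. Hence $\mathbb E\tau<\infty$.

Suppose $f$ has $n\ge\tau$ samples at time $t$, and $\ln t<nH_f(\mu)/(1+\varepsilon)$. Both thresholds in (3) are then at most $nH_f(\mu)/(1+\varepsilon)+O(\ln n)$. For $n_0$ large, this is less than $(1-\varepsilon/2)nH_f(\mu)$, so $I_f<\mu$. Thus, for old files,

$$I_f\ge\mu\ \Longrightarrow\ n<\tau\ \text{ or }\ n\le\frac{(1+\varepsilon)\ln t}{H_f(\mu)}. \tag{6}$$

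Consequently,

$$N_f(\mu,t)\le\tau+K\Big\lfloor\frac{(1+\varepsilon)\ln t}{KH_f(\mu)}\Big\rfloor. \tag{7}$$

*Step 2: suboptimal files.* If an old file $i$ with $\Delta_i>0$ is selected, then $I_i\ge\theta_c$ or some $j\le c$ is underrated. By (4) and (7), the second sum in (1) contributes at most

$$KA^-+\Phi_H((1+\varepsilon)\ln T)+O(1).$$

If there are no top files, this completes the proof.

*Step 3: top files during the sweep.* Give file $f$ the weight $\max\{\theta_f-\theta_c,0\}$. The first sum in (1) is $A^+$ minus the cached weight. Write $F=mc+r$ with $0\le r<c$. The selections of new files have total weight $A^+$. If $r=0$, the sweep therefore contributes at most $K(F/c-1)A^+$.

If $r>0$, the last block of the sweep also contains $c-r$ old files. The old files form a uniformly random set that includes at least $c-r$ of the files $1,\dots,c$. By symmetry, a uniform choice of $c-r$ among these has expected weight $(1-r/c)A^+$. The best $c-r$ old files weigh at least as much.

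Let $g$ be the least positive difference between two means. The algorithm selects a best set of old files whenever all old files satisfy $\theta_f\le I_f<\theta_f+g$. By (4), the left inequality fails with probability $O(1/K)$. The right one is automatic if $\theta_f+g>U$. Otherwise it fails with probability $O(1/K)$ by Lemma 2, because $L(mK,K)/K\to0$. So the sweep contributes at most

$$K\big[(m+1)-1-(1-r/c)\big]A^++O(1)=K(F/c-1)A^++O(1).$$

*Step 4: top files after the sweep.* As in [7], the idea is that the other files are sampled too often to displace a top file. We need a form of this that is uniform in $K$.

Call a refresh after the sweep *high* if it selects some $f\in\mathbb L$ with $I_f\ge\mu_2$. If a top file is left out, then it is underrated or the refresh is high. We claim that no refresh is high after a finite time $t_1(\tau)$ that does not depend on $K$.

Suppose a refresh at time $t$ is high because of $f$, which has $n$ samples. If $t$ is large in terms of $\tau$, then (5) and (6) give

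$$K\le n\le(1-\varepsilon)\ln t/H_f(\mu_1).$$

In particular, for large $t$ the sweep has ended by time $t/2$. At any refresh $t'\in[t/2,t]$, the file $f$ has $n'\le n$ samples. For large $t$,

$$n'H(\hat\nu_{f,n'},\mu_1)\le\max\Big\{\tau\max_\nu H(\nu,\mu_1),\ (1-\varepsilon/2)\ln t\Big\}\le\ln t'\le L(t',n'),$$

where the inner maximum is finite by Lemma 3. Hence $I_f\ge\mu_1$ at time $t'$.

Either $f$ is selected at $t'$, or another member of $\mathbb L$ is selected with an index at least as large. There are at least $t/(2K)$ such refreshes, so $\sum_{f'\in\mathbb L}N_{f'}(\mu_1,t)\ge t/2$. For $t$ large in terms of $\tau$, this contradicts (7), which proves the claim.

By the claim and (7), $K$ times the number of high refreshes up to $T$ is at most $\min\{t_1(\tau),\,C(\tau+\ln T)\}$ for a constant $C$. This quantity does not depend on $K$, and its expectation is $o(\ln T)$ by dominated convergence. Together with (4), top files cost $o(\ln T)$ after the sweep. Adding Steps 2–4 proves (b). ∎

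### C. Proof of Theorem 2

We count only the first $T'=K\lfloor T/K\rfloor$ slots, and bound the two sums in (1) separately.

For the second sum we use the change of measure of [2]. Fix $i$ with $\Delta_i>0$. Let $T_i$ be the number of these slots in which $i$ is cached. Put $J_i=J(\nu_i,\theta_c)$ and $n_T=(1-\varepsilon)\ln T/J_i$.

By the proof of Lemma 3, some $\nu'\in\mathcal P$ has full support, mean $\theta'>\theta_c$, and $(1-\varepsilon)\mathrm{KL}(\nu_i,\nu')/J_i<\beta$ for some $\beta<1$. Replace $\nu_i$ by $\nu'$, and write $\Pr'$ for the new probability. In the new instance, each slot without $i$ loses at least $\theta'-\theta_c$. Consistency and Markov's inequality give $\Pr'(T_i\le n_T)\le T^{-1+o(1)}$.

Let $\Lambda_n$ be the log-likelihood ratio of $\nu_i$ to $\nu'$ for the first $n$ samples of $i$. Then

$$\Pr(T_i\le n_T)\le T^\beta\,{\Pr}'(T_i\le n_T)+\Pr\Big(\max_{n\le n_T}\Lambda_n>\beta\ln T\Big)\to0,$$

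where the last term vanishes by the strong law of large numbers. Since $T_i$ is a multiple of $K$, the event $T_i>n_T$ implies $T_i\ge K\lfloor n_T/K\rfloor+K$. Multiplying by $\Delta_i$ and summing gives the bracketed term, for each of the finitely many labelings.

For the first sum, label the files uniformly at random. Symmetry arguments of this kind appear in [20]. List the labels in order of first use, breaking ties by label and appending the unused ones. Given the history and the files behind the labels already tried, the remaining files are assigned uniformly to the untried labels. So the files appear in this list in uniformly random order.

At most $bc$ files are tried in the first $b$ blocks. A given file is therefore absent from block $b$ with probability at least $1-bc/F$. By the trapezoid inequality for convex functions,

$$\sum_{b\ge1}\max\{1-bc/F,0\}\ge\tfrac12(F/c-1).$$

For large $T$, all blocks with a positive term lie within the first $T'$ slots. Multiplying by $K(\theta_j-\theta_c)$ and summing over $j\le c$ completes the proof. ∎

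### D. Proof of Theorem 3

**Lower bound.** Let $\nu'\in\mathcal P$ have mean at least $\mu$, and let $0<x<D(\nu,\mu)$. Under $\nu$, the event $\{D(\hat\nu_n,\mu)>x\}$ has probability tending to one. Under $\nu'$, it has probability at most $3e^{-nx}$, by Lemma 1 and monotonicity in $\mu$. Data processing gives

$$n\mathrm{KL}(\nu,\nu')\ge(1-o(1))(nx-\ln3)-\ln2.$$

Letting $n\to\infty$ and then $x\uparrow D(\nu,\mu)$ gives $J\ge D$.

**Upper bound.** Let $\nu$ have parameters $p_u$, and put $z=\Delta^2/(\sigma^2+\Delta)$. By data processing, any parameters $q_u$ with sum $\mu$ give $J\le\sum_u\mathrm{kl}(p_u,q_u)$. We also use $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

Taking $q_u=p_u+(1-p_u)\Delta/(U-\theta)$ and dropping the nonpositive terms $p_u\ln(p_u/q_u)$ gives

$$J\le(U-\theta)\ln\frac{U-\theta}{U-\mu}=B+\theta\ln\frac\mu\theta\le B+\Delta. \tag{8}$$

*Case $z\le1$.* If $\sigma^2<2\Delta$, then $\Delta\le3z$ and we use (8). Otherwise take $q_u=p_u+p_u(1-p_u)\Delta/\sigma^2$. Then $q_u(1-q_u)\ge p_u(1-p_u)/2$, so $J\le2\Delta^2/\sigma^2\le3z$. Either way, $J\le B+3z\le B+5V$.

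*Case $U-\mu<\Delta$.* Here (P4) gives $B\ge\Delta/4$, so (8) gives $J\le5B$.

*Case $z>1$ and $U-\mu\ge\Delta$.* Now $\Delta>\max\{1,\sigma\}$. We construct an alternative that is spread out enough to cover $\nu$. Put

$$v=\mu(U-\mu)/U,\qquad s=\min\{\Delta^2,v\},\qquad a=s/v.$$

Since $U-\theta\le2(U-\mu)$, (P4) gives $\Delta^2/v\le4B$. Choose $\xi\in[0,1]^U$ with sum $\mu$ and at most one fractional coordinate. Let $\nu'$ have parameters $q_u=(1-a)\xi_u+a\mu/U$. Its mean is $\mu$, and

$$q_u\ge a\mu/U,\qquad1-q_u\ge a(1-\mu/U),\qquad\|q-\xi\|_1\le2s.$$

We claim that, for every $x\in\{0,\dots,U\}$,

$$-\ln\nu'(x)\le\frac{(x-\mu)^2}s+\frac12\ln\big(4+24s+12|x-\mu|\big). \tag{9}$$

Let $\tilde\nu$, with parameters $\tilde q$, be the exponential tilt of $\nu'$ with mean $x$. For $x\in\{0,U\}$, take the limiting point mass. Then $\nu'(x)=\tilde\nu(x)e^{-\Psi}$, where $\Psi=\sum_u\mathrm{kl}(\tilde q_u,q_u)$. Every $r\in[0,1]^U$ with sum $x$ satisfies

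$$\sum_u\mathrm{kl}(r_u,q_u)=\Psi+\sum_u\mathrm{kl}(r_u,\tilde q_u)\ge\Psi.$$

For $x\ge\mu$, take $r_u=q_u+h(1-q_u)$ with $h=(x-\mu)/(U-\mu)$. This gives

$$\Psi\le h^2\sum_u\frac{1-q_u}{q_u}\le\frac{h^2(U-\mu)U}{a\mu}=\frac{(x-\mu)^2}s.$$

For $x<\mu$, the choice $r_u=q_ux/\mu$ gives the same bound.

Tilting moves all parameters in the same direction, so $\|\tilde q-q\|_1=|x-\mu|$. Since $p(1-p)$ is 1-Lipschitz, the variance of $\tilde\nu$ is at most $\frac14+2s+|x-\mu|$. By (P1), $x$ is a mode of $\tilde\nu$. The first bound in (P2) now proves (9).

Average (9) over $X\sim\nu$. We have $\mathbb E(X-\mu)^2=\sigma^2+\Delta^2\le2\Delta^2$. Jensen's inequality and the second bound in (P2) give

$$\mathrm{KL}(\nu,\nu')\le\frac{2\Delta^2}s+\frac12\ln\frac{45\Delta^2}{\max\{1,\sigma^2\}}.$$

The first term is at most $2+8B$. If $\sigma^2\ge\Delta$, then $\Delta^2/\sigma^2\le2z$, and otherwise $\Delta\le2z$. In both cases $\Delta^2/\max\{1,\sigma^2\}\le4z^2$. Since $V\ge\ln2$,

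$$J\le8B+2+\tfrac12\ln180+\ln z\le8B+4.6+V\le8(B+V).\qquad∎$$

### E. Proof of Corollary 1

Put $C^*=\sum_{i:\Delta_i>0}\Delta_i/J(\nu_i,\theta_c)>0$. Then $\Phi_J(x)\le C^*x\le\Phi_J(x)+KA^-$. Item 1 follows from Theorems 1(b) and 2 by letting $\varepsilon\to0$.

For item 2, take $\varepsilon=1/3$. Since $\lfloor2y\rfloor+1\le2(\lfloor y\rfloor+1)$,

$$\Phi_J(\tfrac43\ln T)+KA^-\le2\big[\Phi_J(\tfrac23\ln T)+KA^-\big].$$

The terms in $A^+$ also differ by a factor of two. The remainder $o(\ln T)$ is negligible because $C^*>0$. If $A^+=0$ and $K/\ln T\to\infty$, both bounds equal $(1+o(1))KW$.

For item 3, Theorem 2 gives $\overline{\mathcal R}^T\ge(1-o(1))\max\{C^*\ln T,\,KW/2\}$. Combine this with Theorem 1(b) for the fast mode and with $(B+V)/241\le D\le J\le8(B+V)$. ∎
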